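# The Default Bias Learning Rate Is a Critical Point for Shortcut Learning in the XOR Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of shortcut learning in the Boolean XOR model concern ReLU networks without bias terms. We ask what biases change. We train both layers by online minibatch SGD from initialization scale $\theta$, on $d$-dimensional data with a linear shortcut that is wrong with constant probability $\lambda$. The biases use $\chi$ times the learning rate of the weights. The default choice $\chi=1$ turns out to be a critical point. For $\chi<1$, no neuron finds the XOR signal for a time polynomial in $1/\theta$. For $\chi>1$ and small steps, a neuron finds it in constant time, although the problem without a shortcut takes time of order $\log d$. For $\chi=1$, the network fits the shortcut and leaves it at time
$$(1+o(1))\,\frac{\log d\,\log(1/\theta)}{2\sqrt2\,\lambda(1-\lambda)}.$$
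This law holds with polylogarithmic width and $d\cdot\mathrm{polylog}(d)$ samples. In the limit of large width and batch size, we also prove that the network then learns to classify every input correctly.

## 1 Introduction

A classifier that can fit most of its data with a simple but unreliable feature tends to do so before it learns the intended rule. LaBonte and Muthukumar [1] proved this for SGD on a two-layer ReLU network. Their label is the XOR of two bits, and a third bit $x_3$ disagrees with the label with probability $\lambda$. For $\lambda\ll1/\log d$, the network still predicts $x_3$ after time roughly $\log d$, which suffices to learn XOR when there is no shortcut [2]. For constant $\lambda$, they treat the later dynamics through simulations and a one-neuron idealization.

Neither paper has bias terms. The omission looks harmless, since the classes are balanced and a bias is one weight among $d+1$. However, a neuron that has learned the shortcut fires for only one sign of $x_3$, and on those inputs $x_3$ is indistinguishable from a constant. We therefore ask: *what does a trainable bias do to the shortcut?*

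> Our **main contributions** hold for every constant $\lambda\in(0,\frac12)$:
> - The time needed to find the signal has a phase transition in the bias learning rate, located exactly at the default value (Theorem 3.2).
> - At the default value we determine the lifetime of the shortcut, including its leading constant. It is a *product* of two logarithms (Theorem 3.3).
> - At the default value and in the wide limit, we follow training through to perfect classification (Theorem 3.4).

**Novelty of techniques.** We use the decomposition of neurons and the pairing of opposite clusters from [1, 2]. The equilibrium margin of the shortcut is from [1], and Lemma A.3 is related to the decay of non-signal components in [2]. The new feature of the critical case is that the signal is learned from Gaussian-tail events of probability about $\theta d^{-1/2}$. These lie below the Berry–Esseen error used in [1]. We prove a local limit theorem that resolves them and survives perturbation of the weights. The idea that random weights beat the Berry–Esseen rate appears in Klartag and Sodin [11].

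**Notation.** Asymptotics are as $d\to\infty$. The symbols $O,\lesssim,\asymp$ hide constants depending on $\lambda$ and $\chi$, and $\tilde O$ also hides fixed powers of $\log d$. *Negligible* means $d^{-\omega(1)}$. We write $\sigma$ for the ReLU, $\psi$ for the sigmoid, and $\phi,\Phi$ for the standard Gaussian density and distribution function.

### 1.1 Related Work

**Spurious feature learning.** The closest work is [1]. Yang et al. [4] show that spurious features are learned early, and Qiu et al. [3] study how they delay Boolean core features. These papers do not determine when jointly trained layers leave the shortcut. Last-layer retraining [5] presumes that the core feature is already represented, and Theorem 3.3 identifies when pure XOR neurons appear.

**Feature learning theory.** Glasgow [2] analyzes Boolean XOR without a shortcut, and Braun and Imaizumi [6] treat Gaussian inputs. Kunin et al. [7] explain plateaus through dormant neurons that align with the residual. We borrow their term, but our dormant neurons have full norm and carry the shortcut.

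**Bias terms.** Bias-free ReLU networks can be forced to behave like linear ones [9], and biases have been observed to remove plateau saddles [10]. Even with biases, small initialization can lead to bad stationary points [8]. We know of no earlier transition in the bias learning rate.

## 2 Setting

### 2.1 Data

We use the distribution of [1]. The coordinates of $x\in\{\pm1\}^d$ other than $x_3$ are independent and uniform, and $y=-x_1x_2$. Independently, $x_3=y$ with probability $1-\lambda$ (the majority group), and $x_3=-y$ otherwise (the minority group). Write $z=(x_1,x_2)$, $s=x_3$ and $\xi=(x_4,\dots,x_d)$. The positive clusters are $z=\pm\mu_1$ and the negative clusters are $z=\pm\mu_2$, where $\mu_1=e_1-e_2$ and $\mu_2=e_1+e_2$.

### 2.2 Model and Training

Let $\tilde x=(x,\sqrt\chi)$ and
$$f(x)=\int\varsigma\,a\,\sigma(w\cdot\tilde x)\,d\rho ,$$
where $\rho$ is the uniform measure on $p$ independently initialized neurons. Each neuron has a fixed uniform sign $\varsigma$. Initially $a=\theta$, and $w$ is uniform on the sphere of radius $\theta$ in $\mathbb R^{d+1}$.

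The loss is $2\log(1+e^{-yf})$. Define the residual $r=2\psi(-yf)$, and for each neuron define its gate and its force by
$$\mathbb 1_x=\mathbb 1\{w\cdot\tilde x>0\},\qquad F=\mathbb E[\varsigma\,y\,r\,\mathbb 1_x\,\tilde x].$$
Let $\hat F$ be the same average over a fresh batch of $m$ examples. One SGD step makes the simultaneous updates
$$w\leftarrow w+\eta a\hat F,\qquad a\leftarrow a+\eta\,w\cdot\hat F .$$
The bias $\sqrt\chi\,w_{d+1}$ thus has learning rate $\chi\eta$, and $\chi=1$ is the ordinary network with biases. *Time* $t$ is $\eta$ times the number of steps. The *wide limit* $p=m=\infty$ replaces $\rho$ by the law of a neuron and $\hat F$ by $F$.

### 2.3 Feature Learning Analysis

Set $(\mu,\mu')=(\mu_1,\mu_2)$ if $\varsigma=1$, and $(\mu_2,\mu_1)$ otherwise. A neuron has signal $u=w\cdot\mu$, opposing component $v=w\cdot\mu'$, and noise weights $w_\perp=(w_4,\dots,w_d)$. Put $n=\|w_\perp\|$ and $Z=w_\perp\cdot\xi$.

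The neuron's *home* half of the cube is $s=\varsigma$, and its *away* half is $s=-\varsigma$. Its offsets on these halves are
$$c_+=\sqrt\chi\,w_{d+1}+\varsigma w_3,\qquad c_-=\sqrt\chi\,w_{d+1}-\varsigma w_3 .$$

## 3 Main Result

Write
$$L=\log\frac1\theta,\qquad q=\lambda(1-\lambda),\qquad\gamma^\star=\log\frac{1-\lambda}\lambda,\qquad T^\star=\frac{L\log d}{2\sqrt2\,q}.$$
The function $\gamma^\star x_3$ minimizes the loss among functions of $x_3$. Fix a small enough constant $c_0=c_0(\lambda,\chi)>0$, and let $T_{\rm sig}$ be the first time at which some neuron has $|u|\ge c_0\|w\|$.

**Assumption 3.1.** The numbers $\lambda\in(0,\frac12)$ and $\chi>0$ are fixed. For a large enough constant $C_0=C_0(\lambda,\chi)$,
$$d^{-1/C_0}\le\theta\le\log^{-C_0}d,\qquad\theta^{-C_0}\le p\le d^{C_0},\qquad d^{-C_0}\le\eta\le\theta^{C_0},\qquad m\ge d\,\theta^{-C_0}.$$

**Theorem 3.2.** *Under Assumption 3.1, with probability $1-o(1)$:*

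1. *If $\chi<1$, then $T_{\rm sig}\ge\theta^{-1/1000}\gg T^\star$.*
2. *If $\chi=1$, then $T_{\rm sig}=(1+o(1))T^\star$.*
3. *If $\chi>1$ and $\eta\le1/d$, then $T_{\rm sig}=O(1)$.*

**Theorem 3.3.** *Let $\chi=1$. Under Assumption 3.1 there are deterministic times $t_0=O(L)$ and $t_1=(1+o(1))T^\star$ such that, with probability $1-o(1)$:*

1. *At each time in $[t_0,t_1]$, we have $f(x)=\gamma^\star x_3+o(1)$ outside a negligible fraction of inputs. In particular, the minority accuracy is negligible.*
2. *At time $t_1$, each of $\pm\mu_1,\pm\mu_2$ is within angle $O(\theta^{0.7})$ of some neuron's weight vector. Reweighting these four neurons gives negligible error on both groups.*
3. *At some time in $[t_1,t_1+O(L)]$, we have $\|f-\gamma^\star x_3\|_{L^2}>c_0$.*

**Theorem 3.4.** *Let $\chi=1$, with $\theta,\eta$ as in Assumption 3.1. Theorem 3.3 holds in the wide limit. In that limit, for every $\gamma\ge0$, the total time in $[t_1,2T^\star]$ during which some input has $yf(x)\le\gamma$ is $O(e^\gamma L)$. For fixed $d,\theta,\eta$, the SGD predictor converges in probability to this limit on $[0,2T^\star]$ as $p,m\to\infty$.*

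**Remark 3.5.** Taking $\gamma=0$, the wide network classifies the whole cube correctly at all but an $O(1/\log d)$ fraction of the steps in $[t_1,2T^\star]$. Taking $\theta=\log^{-C_0}d$, Theorem 3.3 applies with polylogarithmic width and $d\cdot\mathrm{polylog}(d)$ samples.

Training at $\chi=1$ has three phases. Phase I fits the shortcut in time $O(L)$. Phase II is the plateau, during which the signal grows unseen. In Phase III, which overlaps the end of the plateau, the neurons with the largest initial signal become XOR neurons in time $O(L)$.

## 4 Proof Sketch

**Why $\chi=1$ is critical.** Let $H_\pm$ be the contributions of the home and away halves to $\mathbb E[\varsigma yr\mathbb 1_x]$. Then
$$\dot c_-=a\big[(\chi-1)H_++(\chi+1)H_-\big].$$
While the shortcut is being fitted, $H_+>0\ge H_-$. If $\chi<1$, the home half drives $c_-$ far below zero, so almost no input lies near the kink of the ReLU. If $\chi>1$, the two halves hold the kink on the away data, which erases the noise weights in finite time and exposes the signal. If $\chi=1$, only away examples can move $c_-$, and their force fades as the gate closes.

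**Why the logarithms multiply.** At $\chi=1$, the away gate ends Phase I only about $\sqrt{2L}$ standard deviations from opening. The density of the preactivation at the kink, multiplied by $a$, is then asymptotic to $1/(\sqrt2L)$. At $f=\gamma^\star x_3$, both groups have residual weight $q$, so each neuron faces a balanced XOR problem. Its signal grows at rate $\sqrt2q/L$ and has to grow by a factor $d^{1/2+o(1)}$.

**Why interactions do not interfere.** A direct Grönwall bound fails over so long a plateau. However, the main interaction between neurons passes through the linear part of $f$ on each half. That interaction is negative semidefinite, so it cannot amplify errors.

## 5 Discussion

For Boolean inputs, the standard parameterization sits on the boundary between a shortcut that hides the signal and one that exposes it. Any fixed change in the bias learning rate changes the order of $T_{\rm sig}$.

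Three limitations remain. We prove perfect classification only for sufficiently large width and batch size, with no polynomial bound on either. For $\chi>1$ we prove only that the signal is found, and the condition $\eta\le1/d$ means that this gives no saving in samples. The exponent for $\chi<1$ is not optimized.

# Appendix

## A Gradient Analysis

### A.1 Technical Preliminaries

We choose a small constant $\varepsilon$, and then large constants $K,K',K'',C_0$, in this order. Since $C_0$ comes last, every power of $\log d$ below is at most $\theta^{-0.001}$, and $\eta,d^{-1/4}\le\theta^{100}$.

A dot denotes the one-step difference divided by $\eta$, and time integrals along SGD are the corresponding sums. Whenever we use the chain rule, its remainder is $O(\eta\theta^{-20})$ per unit time and is absorbed in the stated errors.

Put
$$U_0=\theta/\sqrt d,\qquad g=u(0)/U_0,\qquad G=\max(1,|g|),\qquad\omega=w_\perp(0)/n(0),\qquad g_0=\sqrt{KL}.$$
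A neuron is *regular* if $\|w(0)\|_\infty\le U_0\log^3d$ and, for a small absolute constant $c$,
$$\sum_i\sin^2(\nu\omega_i)\ge c\min(\nu^2,d)\qquad\text{for all }|\nu|\le d.$$
The *bulk* $\mathcal B_s$ consists of the regular neurons with $\varsigma=s$ and $G\le g_0$. The *leaders* are the regular neurons with $G\ge K'g_0$. The next two lemmas are proved in Appendix G.

**Lemma A.1.** *With probability $1-o(1)$, the following hold.*

1. *Every neuron is regular and has $\|\hat F-F\|_\infty\le\theta^3U_0$ at all times $t\le d$.*
2. *$\rho(\mathcal B_s)=\frac12+O(\theta)$, $\ |\int_{\mathcal B_s}g\,d\rho|\le\theta$, $\ \int(G^6+v(0)^2/U_0^2)\,d\rho\lesssim1$, and $\|\int\omega\omega^\top d\rho\|\le\theta^4$.*
3. *$\int_{G>g_0}e^{G^2/10}d\rho\le\theta^{10}$. For each choice of $\varsigma$ and $\operatorname{sgn}g$, the leaders have mass at least $\theta^{K''}$.*

*The same holds in the wide limit, except that irregular neurons have mass at most $e^{-\log^5d}$.*

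We work on this event from now on.

**Lemma A.2.** *Let $\delta=\theta^{0.7}$ and $\varrho=\delta d^{-1/2}\log^3d$. Let $\hat w$ be a unit vector within distance $\delta$ of $\pm\omega$ for a regular neuron. For all $x\in\mathbb R$ and all intervals $J$,*
$$|\mathbb P(\hat w\cdot\xi>x)-\Phi(-x)|+\big\|\mathbb E[\xi\,\mathbb 1\{\hat w\cdot\xi>x\}]-\phi(x)\hat w\big\|\lesssim\delta^3,$$
$$\Big|\mathbb P(\hat w\cdot\xi\in J)-\int_J\phi\Big|\lesssim\delta^3(|J|+\varrho)+\varrho\sup_{\operatorname{dist}(x,J)\le\varrho}\phi(x).$$

The vector $\tilde x$ is subgaussian. Testing against a unit vector, and using either Cauchy–Schwarz or truncation, gives for any function $H$
$$\|\mathbb E[H\tilde x]\|\lesssim\min\big(\|H\|_{L^2},\ \log d\cdot\mathbb E|H|+d^{-\omega(1)}\|H\|_{L^2}\big).\tag{1}$$
Hence $\|\hat F\|\lesssim1$, and $\|(a,w)\|$ changes at a bounded exponential rate.

The quantity $\|w\|^2-a^2$ starts at zero and changes by $O(\eta^2\|(a,w)\|^2)$ per step. Thus, for $t\le1/\theta$,
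$$a=(1+O(\eta t))\|w\|\tag{2}$$
whenever $\|w\|$ has stayed within constant factors of a nondecreasing function. This will be so in every application. Finally, $r\,yf\le1$ pointwise, so $\mathcal M=\int\|(a,w)\|^2d\rho$ satisfies $\dot{\mathcal M}\le4+O(\eta\mathcal M)$. Therefore
$$\mathcal M(t)\lesssim1+t\qquad(t\le1/\theta).\tag{3}$$

### A.2 Gradient Computation

Suppose that $r$ depends only on the group and the half. Define the *weights* $\alpha_\pm=(1-\lambda)r/2$ on the majority and $\beta_\pm=\lambda r/2$ on the minority, with $+$ for home and $-$ for away. Then $F$ is the gradient in $w$, at fixed weights, of
$$\frac12\sum_{j=\pm1}\mathbb E\big[\alpha_+\sigma(c_++ju+Z)-\beta_+\sigma(c_++jv+Z)+\beta_-\sigma(c_-+ju+Z)-\alpha_-\sigma(c_-+jv+Z)\big].\tag{4}$$
In particular, for $u\ge0$,
$$\mu\cdot F=\alpha_+\mathbb P(-u<c_++Z\le u)+\beta_-\mathbb P(-u<c_-+Z\le u).\tag{5}$$
If $f=\gamma s$, both halves have weights $\alpha(\gamma)=(1-\lambda)\psi(-\gamma)$ and $\beta(\gamma)=\lambda\psi(\gamma)$. Their difference is $D(\gamma)=1-\lambda-\psi(\gamma)$, and both equal $q$ at $\gamma=\gamma^\star$.

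For an arbitrary residual, let $x^\flat$ be $x$ with $z$ negated. This flip preserves the data distribution and the label, so
$$\mu\cdot F=\tfrac12\mathbb E\big[\varsigma y\,(\mu\cdot z)\big\{r(x)(\mathbb 1_x-\mathbb 1_{x^\flat})+(r(x)-r(x^\flat))\mathbb 1_{x^\flat}\big\}\big].\tag{6}$$
The first term has the sign of $u$ pointwise. In the same formula for $\mu'\cdot F$, the first term has the sign of $-v$.

Put $\vartheta=(\chi-1)/(\chi+1)$, and define an orthogonal projection $\Pi$ by
$$\Pi w=\frac{c_-}{\chi+1}(\sqrt\chi\,e_{d+1}-\varsigma e_3)+\frac v2\mu'+w_\perp,\qquad Q=2\|\Pi w\|^2=\frac{2c_-^2}{\chi+1}+v^2+2n^2 .$$

**Lemma A.3.** *Suppose that both halves have the same weights $\alpha\ge\beta$.*

1. *If the home gate is always open, then $\Pi w\cdot F\le(\alpha-\beta)\,\mathbb E[\vartheta S-\sigma(S)]$, where $S=c_-+jv+Z$ and $j$ is an independent uniform sign.*
2. *If $\alpha=\beta$, then every neuron has $(w-\frac u2\mu)\cdot F\le0$.*

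*Proof.* For any $c$, Jensen's inequality gives
$$\mathbb E[(c+Z)\mathbb 1\{c+ju+Z>0\}]\le\mathbb E\sigma(c+Z)\le\mathbb E\sigma(c+jv+Z).$$
Applied to both halves of (4), this proves the second claim. It also bounds the away contribution to $\Pi w\cdot F$ by $-(\alpha-\beta)\mathbb E\sigma(S)$. On each group of the home half, $\Pi w\cdot\tilde x$ has mean $\vartheta c_-=\vartheta\,\mathbb ES$, which gives the first claim. ∎

To apply this lemma in discrete time, note the following. If $\Pi w\cdot\hat F\le\epsilon\|\Pi w\|$, then $\|\Pi w\|$ grows at speed at most $a(\epsilon+O(\sqrt\eta))$ whenever it exceeds $a\sqrt\eta$. The same is true for any orthogonal projection.

## B The Reference Path

Let $X=(\varsigma w_3,w_{d+1},n)$. Put $\Psi(c,n)=\mathbb E\sigma(c+n\mathsf N)$ with $\mathsf N$ standard Gaussian, and
$$N(X)=\Psi(c_+,n)-\Psi(c_-,n).$$
The function $\Psi$ is convex and 1-homogeneous. For Gaussian noise, $u=v=0$ and $f=\gamma s$, expression (4) equals $D(\gamma)N(X)$.

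Let $\bar X(\tau)$ solve $\bar X'=\nabla N(\bar X)$ from $(0,0,1)$. Denote its offsets by $B_\pm$, its last coordinate by $V$, and its norm by $A$. With $\Phi_\pm=\Phi(B_\pm/V)$ and $\phi_\pm=\phi(B_\pm/V)$,
$$\bar X'=\big(\Phi_++\Phi_-,\ \sqrt\chi(\Phi_+-\Phi_-),\ \phi_+-\phi_-\big),\qquad B_-'=(\chi-1)\Phi_+-(\chi+1)\Phi_- .$$

**Lemma B.1.** *As long as $V>0$, we have $B_+\ge\max(\tau,|B_-|)$ and $A\asymp1+\tau$. The functions $A,B_+$ are nondecreasing, and $V$ is nonincreasing. Put $h=-B_-/V$.*

1. *If $\chi<1$, then $V\asymp1$ and $h\gtrsim\tau$ for all $\tau$.*
2. *If $\chi=1$, then $V$ stays positive and $-B_-$ increases to a finite limit $B_\infty>0$. As $\tau\to\infty$,*
$$h^2\sim2\log\tau,\qquad\frac{A\,\phi(h)}V\sim\frac1{\sqrt2\,\log\tau}.$$
3. *If $\chi>1$, then $|h|\lesssim1$.*

*Proof.* The first coordinate increases, so $B_+\ge B_-$ and the second coordinate is nondecreasing. Hence $B_+\ge|B_-|$, which gives $\Phi_++\Phi_-\ge1$ and $V'\le0$. Also $AA'=N\ge0$. The general claims follow.

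For $\chi\le1$, the offset $B_-$ strictly decreases. The bound $|V'/V|\le h\phi(h)/|B_-|$ then keeps $V$ positive. For $\chi<1$ we have $h\ge-B_-\ge(1-\chi)\tau/2$, so this bound is integrable at infinity. This proves part 1.

For $\chi>1$, we have $Vh'=-B_-'-hV'$, with $|hV'|\le|h|\phi(h)$ and $\Phi_+\in[\frac12,1]$. Thus $hh'<0$ when $|h|$ is large, which proves part 3.

Now let $\chi=1$ and $B=-B_-$, so that $B'=2\Phi(-h)$. The increasing function $h$ is unbounded, since otherwise $B\le h$ would grow linearly. From $h\Phi(-h)\le\phi(h)$ we get $(B^2/2+V^2)'\le2V\phi_+\le2\phi(\tau)$, so $B$ is bounded. Thus $B_+/B\to\infty$ and $\phi_+=o(\phi(h))$. It follows that
$$h'=\frac hB\big[2\Phi(-h)+h\phi(h)-h\phi_+\big]\sim\frac{h^2\phi(h)}{B_\infty},\qquad\Big(\frac1{h^3\phi(h)}\Big)'\to\frac1{B_\infty}.$$
Therefore $h^3\phi(h)\sim B_\infty/\tau$ and $h^2\sim2\log\tau$. Finally, $\phi(h)/V=h\phi(h)/B\sim1/(\tau h^2)$, while $A\sim B_+/\sqrt2\sim\sqrt2\,\tau$. ∎

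For $\chi\le1$, put $\Gamma(\tau)=\theta^2AB_+/2$. Let $\bar\tau(t)$ solve $d\bar\tau/dt=A(\bar\tau)D(\Gamma(\bar\tau))$ from $0$. From now on $A,V,\phi_\pm$ are evaluated at $\bar\tau$ unless an argument is shown. Define
$$\bar a=\theta A,\qquad\bar\gamma=\Gamma(\bar\tau),\qquad\kappa=\frac{2A}V\big[\alpha(\bar\gamma)\phi_++\beta(\bar\gamma)\phi_-\big],\qquad U=U_0\exp\int_0^t\kappa .$$

The quantity $1+\bar\tau$ grows at a constant exponential rate until $\bar\gamma=\gamma^\star/2$. After that, $\gamma^\star-\bar\gamma$ decays at a constant exponential rate. So $\log(1+\bar\tau)\asymp\min(t,L)$, and after some time $t_0=O(L)$ we have $0\le\gamma^\star-\bar\gamma\le\theta$ and $\bar\tau\asymp1/\theta$. Lemma B.1 gives $\kappa\lesssim1$ and $V\gtrsim L^{-1/2}$.

Set $u_*=\varepsilon\theta L^{-3/2}$, and define the horizon $t_1$ as follows.

- For $\chi<1$, let $t_1=\theta^{-0.001}$. Here $\kappa\lesssim e^{-c\bar\tau^2}$, so $U\lesssim U_0$ up to time $t_1$.
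- For $\chi=1$, let $t_1$ be the last step with $g_0U\le u_*$. Here
$$\kappa\asymp\frac1{\min(1+t,L)}\ \text{ for all }t,\qquad\kappa=(1+o(1))\frac{\sqrt2\,q}L\ \text{ for }t\ge t_0.\tag{7}$$
Hence $U(t_0)=\tilde O(U_0)$ and $t_1=(1+o(1))T^\star$.

In both cases $t_1\le\theta^{-0.001}$.

## C Phase I and II Induction

In this section $\chi\le1$ and $t\le t_1$. Implied constants do not depend on $\varepsilon$ or $K$.

### C.1 Inductive Hypothesis

A regular neuron is *dormant* while $\varpi:=GU/u_*\le1$. The bulk is dormant throughout. If $t\le t_0$ or $\chi<1$, every regular neuron has $\varpi\le d^{-1/4}$.

Give each neuron its own clock $\tau$, starting from $0$, by
$$\theta\dot\tau=aD(\gamma_\varsigma),\qquad\gamma_s=\int_{\mathcal B_s}a\,c_+\,d\rho .$$
Let $Y(\tau)=\int_0^\tau1/A$, $\ \tilde u=u-gU$ and $U_1=U_0+\theta^{0.8}U$. Let $\Delta$ be the part of $w_\perp$ orthogonal to $\omega$. Write $\|\cdot\|_2$ for the norm of $L^2(\mathcal B_s,\rho)$.

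**Proposition C.1.** *At all times $t\le t_1$, every dormant neuron satisfies*
$$\|X-\theta\bar X(\tau)\|\le\bar a\theta^{1.7}+u_*\varpi^2,\qquad|Y(\tau)-Y(\bar\tau)|\le\theta^{0.9},\tag{H1}$$
$$\|\Delta\|\le\theta^{1.8},\qquad|v|\le\theta^{-0.1}U_1,\qquad|\tilde u|\le GU/2,\tag{H2}$$
*and each $\mathcal B_s$ satisfies*
$$\|\Delta\|_2\le\theta^{1.9},\qquad\|v\|_2\le U_1\log d,\qquad\|\tilde u\|_2\le U(\theta^{0.5}+U^2/u_*^2).\tag{H3}$$

These bounds hold at time $0$. The next three lemmas assume them up to the present time. For any neuron, let $\pi$ be the probability that its gate differs from the indicator of its home half.

**Lemma C.2.** *A dormant neuron satisfies $|u|\lesssim\bar a\theta$, $\ |v|\le\bar a\theta^{1.7}$, $\ \theta L^{-1/2}\lesssim n\lesssim\theta$, $\ \pi\lesssim\theta/\bar a$, and*
$$a=(1+O(\theta))\,\theta A(\tau)=(1+O(\theta^{0.9}))\,\bar a .$$
*Lemma A.2 applies to $w_\perp/n$. For $|\ell|\le|u|+|v|+\theta^2$,*
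$$\frac a{2n}\sum_{j=\pm1}\phi\Big(\frac{c_\pm+j\ell}n\Big)=\frac AV\phi_\pm\cdot\big(1+O(\theta^{0.6}+\varepsilon\varpi^2)\big)+O(\theta^{10}).\tag{8}$$

*Proof.* At each time, either $\bar a\asymp1$ or $U=\tilde O(U_0)$. In both cases $u_*\varpi\le\bar a\theta$ and $\theta^{-0.1}U_1\le\bar a\theta^{1.7}$. The bounds on $u,v,n,a$ now follow from (H1), (H2), (2) and $d\log A/dY=O(1)$. Also $\|\Delta\|/n=\tilde O(\theta^{0.8})\ll\delta$.

If $|B_\pm|/V\ge6\sqrt L$, both sides of (8) are $O(\theta^{10})$. Otherwise, compare their logarithms. Replacing $\bar\tau$ by $\tau$ moves $B_\pm$ and $V$ by $\tilde O(\theta^{0.9})$. Indeed, $AV'=O(1)$, and either $A\lesssim\sqrt L$ or we are on the away half with $\chi=1$, where $AB_-'=O(1)$. The displacement in (H1) changes the logarithm by $O(L^{3/2}/\theta)$ times its size. The shift $\ell$ multiplies the density by $e^{-\ell^2/2n^2}\cosh(c_\pm\ell/n^2)=1+O(L^2\ell^2/\theta^2)$. Together these give (8).

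Finally, $\Phi(x)\lesssim\phi(x)$ for $x\le1$. Lemma A.2 and (8) therefore give $\pi\lesssim n/a+\delta^3\lesssim\theta/\bar a$. ∎

Let $x'=(z,\xi)$ and $w'=(w_1,w_2,w_\perp)$. Define $\zeta_s$ and $R$ by
$$\zeta_s=\int_{\mathcal B_s}a\,w'\,d\rho,\qquad f(x)=s(\gamma_s+\zeta_s\cdot x')+R(x).$$

**Lemma C.3.** *We have $|\gamma_s-\bar\gamma|\lesssim\bar a^2\theta^{0.9}$ and $\|\zeta_s\|\lesssim\bar a\theta$. Moreover,*
$$\mathbb E|R|=\tilde O(\theta^2),\qquad\mathbb E|R(x)-R(x^\flat)|=\tilde O(\theta U),$$
*and $|f-\bar\gamma s|\lesssim\theta^{0.9}$ outside a negligible event. With integrals over $\mathcal B_\varsigma$,*
$$(\zeta_\varsigma)_\perp=\int a\Delta+O(\theta^3),\qquad\zeta_\varsigma\cdot\mu'=\int av,\qquad\zeta_\varsigma\cdot\mu=\int a\tilde u+O(\bar a\theta^{0.9}U).\tag{9}$$

*Proof.* The claims about $\gamma_s$ and $\zeta_s$ follow from (H1), Lemma C.2 and Lemma A.1(2).

Consider the neurons outside the bulk. A regular neuron that is no longer dormant has been awake for time $O(1+L\log(G/g_0))$, by (7). Its squared norm is therefore $O(e^{O(G^2/K)})\lesssim e^{G^2/10}$. Irregular neurons occur only in the wide limit, where their norm is at most $e^{O(\log^2d)}$. By Lemma A.1, the neurons outside the bulk contribute $O(\theta^{10})$ to $\int|a|\|w\|$. They also contribute $O(\theta U)$ to $\int|a|(|u|+|v|)$. To see this, use (H2) for the dormant ones, and note that $U\ge\theta^2$ once any regular neuron is awake.

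A bulk neuron contributes to $R$ only where its gate differs from its home indicator. There, $|w\cdot\tilde x|\le|w'\cdot x'|+\theta$, which is $\tilde O(\theta)$ outside a negligible event. Its contribution to $\mathbb E|R|$ is thus $\tilde O(\theta^2)$, because $a\pi\lesssim\theta$. The contribution is $a$-Lipschitz in the preactivation, so it adds $O(a\pi(|u|+|v|))$ to $\mathbb E|R(x)-R(x^\flat)|$. Integrating and using (H2) and (H3) gives both bounds on $R$.

Finally, $f-\gamma_ss$ has subgaussian norm $O(\theta)$, by the triangle inequality over neurons. ∎

Let $F^0$ be the force generated by the predictor $\gamma_ss$, and let $\Sigma_s=\mathbb E[x'x'^\top\mid s]$. This matrix has eigenvectors $\mu_1,\mu_2$ and is the identity on the noise coordinates.

**Lemma C.4.** *Every neuron satisfies*
$$\hat F=F^0-\psi'(\gamma_\varsigma)\Sigma_\varsigma\zeta_\varsigma+\tilde O(\theta^2+\bar a\theta\pi).\tag{10}$$
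*Every dormant neuron satisfies*
$$\begin{aligned}
\dot X&=aD(\gamma_\varsigma)\nabla N(X)+O(\bar a\theta^{1.8}+\varepsilon\kappa u_*\varpi^2),\\
\dot w_\perp&=k_\perp w_\perp-M_\perp a\,(\zeta_\varsigma)_\perp+\tilde O(\theta^2),\\
\dot u&=\kappa u-M_ua\,\zeta_\varsigma\cdot\mu+O\big((\theta^{0.6}+\varepsilon\kappa\varpi^2)GU\big),\\
\dot v&=k_vv-M_va\,\zeta_\varsigma\cdot\mu'+\tilde O(\theta^{0.6}U_0+\theta^{0.9}U).
\end{aligned}$$
*The coefficients $k$ and $M$ are $O(1)$. Each $M$ is nonnegative and common to all neurons of the same sign. Also $k_v\le0$ and $k_\perp\le O(\theta^{0.6}+\kappa\varpi^2)$.*

*Proof.* The derivative of $yr$ with respect to $f$ is $-2\psi'(f)$. So $yr$ differs from its value at $\gamma_ss$ by
$$-2\psi'(\gamma_s)\,s\,\zeta_s\cdot x'+O\big((\zeta_s\cdot x')^2+|R|\big).$$
In the linear term, replace the gate by the home indicator and use $\mathbb E[x'\mid s]=0$. Bounding the remaining terms by (1) gives (10).

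Next apply Lemma A.2 to $F^0$, which replaces $Z$ by a Gaussian at a cost of $O(\theta^{2.1})$. The resulting force on $w_\perp$ is parallel to $w_\perp$, and (8) gives
$$k_\perp=D(\bar\gamma)\frac AV(\phi_+-\phi_-)+O(\theta^{0.6}+\varepsilon\kappa\varpi^2).$$
The first term is nonpositive.

For the equation of $X$, set $u=v=0$ in the Gaussian force. First-order terms cancel between $j=\pm1$. By (8), the change in $\dot X$ is $O(\kappa L(u^2+v^2)/n+\theta^5)$, which is within the stated error. Replacing $D(\gamma_{-\varsigma})$ by $D(\gamma_\varsigma)$ on the away half costs $O(\bar a\theta^{1.9})$. So does the term in $(\zeta_\varsigma)_\perp$, by (9) and (H3).

For $u$ and $v$ we use (6). Its first integrand has a fixed sign. Replacing $r$ there by the residual of $\bar\gamma s$ thus costs a factor $1+O(\theta^{0.9})$ and a negligible term. Now apply (5), the second bound of Lemma A.2, and (8). After multiplication by $a$, the error from Lemma A.2 is $\tilde O(\theta^{1.1}|u|+\theta^{0.7}U_0)$. This gives the term $\kappa u$ with the stated error. The same computation gives $k_vv$ with $k_v\le0$.

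In the second term of (6), outside a negligible event,
$$y\,(r(x)-r(x^\flat))=-\big(2\psi'(\gamma_s)+O(\theta^{0.9})\big)\big(2s\,\zeta_s\cdot z+R(x)-R(x^\flat)\big).$$
Here $\zeta_s\cdot z=\tilde O(\bar aU)$, by (9) and (H3). Replacing the gate by the home indicator leaves the terms in $M_u$ and $M_v$, with error $\tilde O(\theta^{0.9}U)$. ∎

### C.2 Inductive Step

*Proof of Proposition C.1.* We sum the equations of Lemma C.4 and recover each bound at the next step. We use repeatedly that $\int_0^t\kappa U^2\le U(t)^2$.

*The path.* The error $E=X-\theta\bar X(\tau)$ satisfies
$$\dot E=aD(\gamma_\varsigma)\,\mathcal HE+O(\bar a\theta^{1.8}+\varepsilon\kappa u_*\varpi^2),$$
where $\mathcal H$ is the Hessian of $N$ averaged over a segment. Its away part is negative semidefinite, by convexity of $\Psi$. Its home part is $O(\theta^{-1}(1+\bar\tau)^{-3})$, because $B_+\ge\tau$. If $D(\gamma_\varsigma)<0$, then $|D(\gamma_\varsigma)|\lesssim\theta^{0.9}$, while $a\|\mathcal H\|=\tilde O(1)$ as in (8).

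The top eigenvalue of $aD\mathcal H$ is therefore at most $O((1+\bar\tau)^{-2}+\theta^{0.8})$, and this has a bounded time integral. Hence $\|E\|\lesssim\tilde O(U_0)+t_1\bar a\theta^{1.8}+\varepsilon u_*\varpi^2$, which suffices for small $\varepsilon$.

*The clock.* Put $Y_s=\int_0^tD(\gamma_s)$. By Lemma C.2, every dormant neuron has $Y(\tau)=Y_\varsigma+O(t_1\theta)$. Substituting into the definition of $\gamma_s$ gives
$$\dot Y_s=(D\circ\Gamma\circ Y^{-1})(Y_s)+O(t_1\theta).$$
The function $Y(\bar\tau)$ solves the same equation without the error, and $D\circ\Gamma\circ Y^{-1}$ is decreasing. Thus $|Y(\tau)-Y(\bar\tau)|\lesssim t_1^2\theta\ll\theta^{0.9}$.

*The bulk.* By (9), each $\varphi\in\{\Delta,v,\tilde u\}$ satisfies on $\mathcal B_s$ an equation of the form
$$\dot\varphi=k\varphi-M\mathcal P\varphi+\text{error},\qquad\mathcal P\varphi=a\int_{\mathcal B_s}a\varphi\,d\rho .$$
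For $\varphi=\Delta$, the operator $\mathcal P$ is followed by the projection orthogonal to the neuron's own $\omega$. In each case $\mathcal P$ is bounded, symmetric and positive semidefinite on the relevant $L^2$ space. The homogeneous part of one step therefore has norm at most $1+\eta\sup k$.

For $\Delta$, the positive part of $\sup k$ has a bounded integral, because $\varpi\le g_0U/u_*\le1$ on the bulk. For $v$ we have $k\le0$, and for $\tilde u$ we have $k=\kappa$. Using $\|G^3\|_2\lesssim1$, we obtain
$$\|\Delta\|_2=\tilde O(t_1\theta^2),\qquad\|v\|_2\lesssim U_1,\qquad\|\tilde u\|_2\lesssim U(t_1\theta^{0.6}+\varepsilon U^2/u_*^2).$$
These imply (H3).

*Individual neurons.* Now treat the terms in $\zeta$ as errors, bounded by (9) and (H3). We get $\|\Delta\|\lesssim t_1\theta^{1.9}$, $\ |v|=\tilde O(t_1U_1)$, and
$$|\tilde u|/U\lesssim G(t_1\theta^{0.5}+\varepsilon)+\int_0^{t_1}U^2/u_*^2 .$$
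The last integral is $o(1)$ if $\chi<1$. If $\chi=1$, it is $O(L/g_0^2)=O(1/K)$ by (7). This gives (H2) for small $\varepsilon$ and large $K$. ∎

Dormant neurons have $|u|\lesssim\theta\|w\|$, which proves Theorem 3.2(1). For $\chi=1$, regular neurons have $G\le2\log^3d$, so all of them are dormant until time $(1-o(1))T^\star$. This proves the lower bound in Theorem 3.2(2). Lemma C.3 proves Theorem 3.3(1).

## D Phase III Analysis

Here $\chi=1$, and constants may depend on $\varepsilon$ and $K$. Put $Q'=Q+c_+^2=2\|w-\frac u2\mu\|^2$. Let $F^q$ be the force generated by $\gamma^\star s$, for which all weights equal $q$.

On $[t_0,t_1]$, equation (10) gives $\|\hat F-F^q\|=\tilde O(\theta^{0.9})$ for every neuron. If the home gate is open outside a negligible event, the home part of $F^0-F^q$ moves only $c_+$, up to a negligible error. By (1), (9) and (H3), the components of $\hat F-F^q$ are then
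$$\tilde O(\theta^{1.8}+\theta^{0.9}\pi)\ \text{ in }(c_-,v,w_\perp),\qquad\tilde O(\theta^{0.9}\pi)+o(u_*/L)\ \text{ in }u.\tag{11}$$

**Proposition D.1.** *There is a constant $C$ such that a regular neuron whose last dormant time is $t_w$ satisfies $\operatorname{sgn}u=\operatorname{sgn}g$, $\ |u|\ge1/\theta$ and $\sqrt{Q'}\le\theta^{0.7}|u|$ throughout $[t_w+CL,\,t_1]$.*

*Proof.* Assume $g>0$. Put
$$h=-c_-/n,\qquad k=u/n,\qquad I=\Phi(k-h)-\Phi(-k-h).$$
At time $t_w$, Proposition C.1 and Lemma B.1 give $u_*/3\le u\le2u_*$ and $a,c_+\asymp1$. The starting values $h_0,n_0$ satisfy
$$h_0^2\sim2L,\qquad n_0\asymp\theta L^{-1/2},\qquad\phi(h_0)/n_0\asymp1/L .$$
In the first two stages below, the home gate is open outside a negligible event, and $c_+$ changes by $o(1)$.

**Stage 1: while $u^2\le\frac54Q$.** We maintain
$$u\ge u_*/3,\qquad n\ge u_*/10,\qquad Q\le2Q(t_w),\qquad|v|\lesssim\theta^{1.7},\qquad-1\le h\le h_0+\theta^{1/2},\tag{12}$$
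together with the hypothesis of Lemma A.2. These imply $u,n\lesssim\theta$. They also imply $k\le3$ when $h\le2$, and $k\le\frac32h$ when $h\ge2$.

The function $k^{-2}\log\cosh(hk)$ decreases in $k$. For $h\ge2$ it exceeds $\frac47$ at $k=\frac32h$, since $\log\cosh x\ge x-\log2$. Hence
$$e^{-k^2/2}\cosh(hk)\ge\cosh(hk)^{1/8}\qquad(h\ge2,\ 0\le k\le\tfrac32h).\tag{13}$$
In both ranges of $h$ we therefore have $I\gtrsim k\phi(h)\gtrsim u/L$. For $h\ge2$, the last step uses $k\phi(h)=u\,h\phi(h)/|c_-|$. Log-concavity of $\Phi$ gives $I\gtrsim\min(1,k)\,\Phi(k-h)$. Since $k\gtrsim L^{-3/2}$, it follows that $\pi=\tilde O(I)$.

Now (4), (11) and Lemma A.2 give $\dot u=(1+o(1))aqI$ and
$$\begin{aligned}
\dot c_-&=aq\,\big[\Phi(k-h)+\Phi(-k-h)-2\Phi(-h)\big]+O(\theta^{3/4}\dot u),\\
\dot n&=aq\,\phi(h)\big[e^{-k^2/2}\cosh(hk)-1\big]+O(\theta^{3/4}\dot u).
\end{aligned}$$
The second-order effect of $v$ is included in these errors. Up to errors of the same size, $w_\perp$ moves parallel to itself, $v$ moves toward $0$, and $\sqrt Q$ does not increase (Lemma A.3). All these errors sum to $O(\theta^{1.75})$.

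The main term of $\dot c_-$ has the sign of $h$. When $h\ge2$, the main term of $\dot n$ is nonnegative by (13), so both main terms decrease $h$. When $h\le2$, we have $n\ge u/3$. The direction of $w_\perp$ moves by $\tilde O(\theta^{0.75})$ in total. This preserves (12) and the hypothesis of Lemma A.2.

To bound the duration, let $\tilde h$ be $h$ with its accumulated error removed. That error is $\tilde O(\theta^{0.75})$, so $\phi(\tilde h)\asymp\phi(h)$. While $h\ge h_0/2$, we have $n\asymp n_0$ and $hk\gtrsim L^{-1/2}$. By (13), $\tilde h$ decreases at speed $\gtrsim h\phi(h)/(Ln_0)$. So $1/\phi(\tilde h)$ decreases at speed $\gtrsim1/n_0$, and this can last only for time $O(n_0/\phi(h_0))=O(L)$. Afterwards $h\le h_0/2+o(1)$, so $\dot u\gtrsim\theta^{1/3}$. Since $u\lesssim\theta$, the stage ends within a further time $o(1)$.

**Stage 2: until $u\ge0.9c_+$.** As long as $Q\le\frac56u^2$, Chebyshev's inequality and (5) give $\dot u\ge aq/7$. By Lemma A.3(1), $\sqrt Q$ then exceeds its value at the start of the stage by at most $\theta^{3/4}u$. This preserves the condition $Q\le\frac56u^2$ and keeps the home gate open. The stage lasts for time $O(1)$. It ends with $Q=o(1)$, and hence with $Q'\le\frac54u^2$.

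**Stage 3.** As long as $Q'\le\frac32u^2$,
$$\sum_\pm\mathbb P(|c_\pm+Z|\ge u)\le Q'/u^2\le\tfrac32 .$$
Thus $\dot u\ge aq/3\gtrsim u$. By Lemma A.3(2), $\sqrt{Q'}$ exceeds its starting value, which is $O(1)$, by at most $\theta^{3/4}u$. So the condition persists and $u$ grows exponentially. After time $O(L)$ we have $u\ge1/\theta$ and $\sqrt{Q'}\le\theta^{0.7}u$. ∎

*Proof of Theorems 3.2(2) and 3.3.* By (7), leaders have $t_1-t_w\gtrsim L\log K'$. For large $K'$, Proposition D.1 applies to all of them at time $t_1$. Hence $T_{\rm sig}\le t_1$. Taking one leader of each of the four types gives
$$\sum\varsigma\,\sigma(w\cdot\tilde x)/|u|=y+\tilde O(\theta^{0.7})$$
outside a negligible event. This proves Theorem 3.3(2).

Suppose that $\|f-\gamma^\star s\|_{L^2}\le c_0$ throughout $[t_1,t_1+W]$, where $W\le T^\star$. Then $\|\hat F-F^q\|\lesssim c_0$ by (1). The argument of Stage 3 continues to apply to the leaders, with $O(c_0)u$ in place of $\theta^{3/4}u$. They therefore reach $|u|\ge e^{cW}$ for a constant $c>0$. By (3), $\theta^{K''}e^{2cW}\lesssim T^\star$, which forces $W=O(L)$. ∎

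## E The Wide Limit

*Proof of Theorem 3.4.* Appendices A–D apply in the wide limit. The limiting dynamics are also invariant under sign changes of noise coordinates, under $z\mapsto-z$, and under simultaneous negation of $x_2,x_3,\varsigma$. Hence $yf$ is constant on each group. So (4) is exact, with weights $\alpha,\beta$ common to both halves.

Put $\Lambda(t)=\int_{t_1}^t(\alpha+\beta)$, and consider times $t\le2T^\star$ with $\Lambda\le10K''L$. Take a leader with $u_1=u(t_1)>0$, and put $n_1=\theta^{0.7}u_1$. We claim that
$$n,|v|\le2n_1,\qquad-n_1\log^2d\le c_\pm\le u-u_1/2 .\tag{14}$$

Under (14), the gate is open at $z=\mu$ and closed at $z=-\mu$, outside a negligible event. Up to negligible errors, (4) then gives:

- $\dot u=a(\alpha+\beta)$ and $\dot c_\pm\le\dot u$;
- $\dot c_\pm\ge0$ whenever $c_\pm\le-\frac12n_1\log^2d$;
- $v\dot v\le0$;
- $w_\perp\cdot\dot w_\perp\le0$, because $\mathbb E[Z\,\mathbb 1\{Z>x\}]\ge0$ for every $x$.

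Since $\|F\|\lesssim\alpha+\beta$, the norm of the neuron is at most $u_1\theta^{-O(K'')}$. For large $C_0$, each step therefore has length $o(n_1)$, and the squared lengths sum to $o(n_1^2)$. This proves (14) by induction.

By (2), we have $a\ge u/3$, so $u\ge\frac12u_1e^{\Lambda/4}$. Now (3) gives $\theta^{K''}e^{\Lambda/2}\lesssim T^\star$. Thus $\Lambda\le3K''L$, and the restriction on $\Lambda$ is never reached. Whenever some input has margin at most $\gamma$, we have $\alpha+\beta\ge\lambda\psi(-\gamma)\gtrsim e^{-\gamma}$. This can hold only for total time $O(e^\gamma L)$.

For the last claim, fix $d,\theta,\eta$. In the limit, each step applies to $(a,w)$ one of finitely many invertible linear maps, determined by $\varsigma$ and the gate pattern. Each preactivation is therefore one of finitely many nonzero linear functionals of $(\theta,w(0))$, and is almost surely nonzero. Consequently, for almost every initialization, the neuron's state is a bounded function of the earlier batch frequencies and residuals, continuous at their limiting values. The law of large numbers and induction over the finitely many steps give convergence of $f$ on the finite cube. ∎

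## F The Case $\chi>1$

*Proof of Theorem 3.2(3).* We work on a bounded time interval before $T_{\rm sig}$. There, every neuron has $a\asymp\|w\|\asymp\theta$, and $\|f\|_{L^2}\lesssim\theta^2$. Up to $O(\theta^2)$, the force is given by (4) with $\alpha=(1-\lambda)/2$ and $\beta=\lambda/2$.

**The home gates open.** Let $K_1$ be a large constant. By Lemma B.1, the reference path reaches a point with $V>0$ and $B_+\ge4K_1(V+|B_-|)$. Under $d\tau/dt=A(\tau)D(0)$, this takes a constant time $t_2$. Near this compact part of the path, the Gaussian version of the force is $O(1)$-Lipschitz in $w/\theta$.

Lemma A.2 and Grönwall's inequality keep $w/\theta$ within $O(\theta^2)$ of the path with $u=v=0$ and noise direction $\omega$. So at time $t_2$, every neuron has $c_+\gtrsim\theta$ and $\sqrt Q\le c_+/(2K_1)$.

**The noise vanishes.** Suppose that $\sqrt Q\le c_+/K_1$. Since $|u|\le c_0\|w\|$, Chebyshev's inequality shows that the home gate is closed with probability $O(K_1^{-2})$. By (1), treating it as open changes the force by $O(1/K_1)$.

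Because $0<\vartheta<1$, we have $\vartheta S-\sigma(S)\le-\min(\vartheta,1-\vartheta)|S|$. Khintchine's inequality gives $\mathbb E|S|\gtrsim\sqrt Q$. For large $K_1$, Lemma A.3(1) therefore yields a constant $c>0$ with
$$Q(t+\eta)\le Q-c\,\eta a\sqrt Q+O(\eta^2a^2).$$
The combination $c_+-\vartheta c_-$ is moved only by the home half, and it increases because $\alpha>\beta$. So the bounds $\sqrt Q\le c_+/K_1$ and $a\gtrsim\theta$ persist, with constants independent of the length of the interval. From some constant time $t_3$ on, every neuron has $\sqrt Q\lesssim\eta\theta\ll U_0$.

**The signal survives.** Let $u_{\max}$ and $v_{\max}$ be the largest values of $|u|$ and $|v|$ over all neurons and all times up to $t_3$. By Lemma A.1, $u_{\max}\ge U_0$. The second term of (6) and the batch error together contribute $O(\theta^2(u_{\max}+v_{\max}))$ to $\dot u$ and $\dot v$.

The first term of (6) moves $v$ toward zero, with overshoot $O(\eta\theta)$. Hence $v_{\max}\lesssim U_0\log^3d+\theta^2u_{\max}$. The first term moves $u$ away from zero, so no $|u|$ falls by more than $o(u_{\max})$. Some neuron thus has $|u|\ge U_0/2$ at time $t_3$.

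This neuron has $|u|\gg\sqrt Q$. By (5) and Chebyshev's inequality, $|u|$ grows from then on at speed at least $a\beta/2$, while $\|w\|$ grows at speed $O(a)$. By time $t_3+1$, the ratio $|u|/\|w\|$ exceeds a positive constant depending only on $\lambda$ and $\chi$. For small $c_0$, this gives $T_{\rm sig}\le t_3+1$. ∎

## G Technical Lemmas

### G.1 High-Probability Events

*Proof of Lemma A.1.* Write $\omega=\mathsf n/\|\mathsf n\|$ for a standard Gaussian vector $\mathsf n$. With probability $1-e^{-\Omega(d)}$, we have $\|\mathsf n\|\asymp\sqrt d$, and a constant fraction of the $|\mathsf n_i|$ lie in $[\frac12,1]$. This gives the bound on $\sum_i\sin^2(\nu\omega_i)$ for $|\nu|\le\|\mathsf n\|$.

For $1\le x\le d$, we have $\mathbb E\sin^2(x\mathsf n_i)=(1-e^{-2x^2})/2>0.4$. Hoeffding's inequality on a grid of mesh $1/d$ then covers the remaining $\nu$. Together with the coordinate tail bound on the sphere, this shows that a neuron is irregular with probability at most $e^{-\log^5d}$. Hoeffding's inequality and a union bound give the batch estimate.

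The first three bounds in part 2 follow from symmetry and Chebyshev's inequality. The fourth follows from Markov's inequality and $\mathbb E\|\int\omega\omega^\top d\rho\|_{\rm F}^2\le1/p+1/(d-3)$.

For part 3, we have $\mathbb P(|g|>x)\le2e^{-x^2/4}$. Hence $\mathbb E[e^{G^2/10};\,G>g_0]\lesssim\theta^{3K/20}$, and Markov's inequality applies. Also $\mathbb P(g>x)\ge e^{-x^2}$ for large $x\le\log d$. A Chernoff bound gives the mass of the leaders, with $K''=K'^2K+1$. ∎

### G.2 From Booleans to Gaussians

*Proof of Lemma A.2.* The sine function is 1-Lipschitz, so $\|(\sin\nu\hat w_i)_i\|\ge\|(\sin\nu\omega_i)_i\|-|\nu|\delta$. For a small constant $c'$, regularity thus gives
$$\sum_i\sin^2(\nu\hat w_i)\gtrsim\min(\nu^2,d)\qquad\text{for }|\nu|\le\nu_{\max}:=c'\sqrt d/\delta .$$
In this range $\prod_i|\cos\nu\hat w_i|\lesssim e^{-c''\min(\nu^2,d)}$ for some $c''>0$, even if one factor is omitted.

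Let $W=\hat w\cdot\xi+\epsilon\mathsf N$, where $\epsilon=\log d/\nu_{\max}$ and $\mathsf N$ is an independent standard Gaussian. Let $\mathsf p$ be the density of $W$. In the Fourier integrals below, frequencies $|\nu|>1/(2\delta)$ contribute negligibly. This follows from the product bound up to $\nu_{\max}$, and from the Gaussian factor beyond it.

Since $\|\hat w\|_4\le2\delta$, the remaining frequencies satisfy
$$\Big|\prod_i\cos\nu\hat w_i-e^{-\nu^2/2}\Big|\lesssim\delta^4\nu^4e^{-\nu^2/2}.$$
By Fourier inversion, the density and the distribution function of $W$ are uniformly within $O(\delta^4)$ of $\phi$ and $\Phi$.

The $i$-th coordinate of $x\mapsto\mathbb E[\xi\,\mathbb 1\{W>x\}]-\mathsf p(x)\hat w$ has Fourier transform
$$\Big(\frac{\sin\nu\hat w_i}\nu-\hat w_i\cos\nu\hat w_i\Big)\,e^{-\epsilon^2\nu^2/2}\prod_{j\ne i}\cos\nu\hat w_j .$$
The first factor is at most $\nu^2|\hat w_i|^3$ in absolute value. The vector therefore has norm $O(\|\hat w\|_6^3)=O(\delta^3)$, uniformly in $x$.

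Finally, $|W-\hat w\cdot\xi|\le\varrho$ outside a negligible event. Enlarging and shrinking $J$ by $\varrho$ gives the second bound of the lemma. The events $\{W>x\}$ and $\{\hat w\cdot\xi>x\}$ differ with probability $O(\varrho)$. By Cauchy–Schwarz, exchanging them changes the vector expectation by $O(\sqrt\varrho)=O(\delta^3)$, which gives the first bound. ∎
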